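# Evolution in games with randomly disturbed payoffs and general revision clocks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hofbauer and Sandholm (2007) proved convergence of perturbed best response play in stable, potential, and supermodular population games when agents revise at Poisson times. We replace the Poisson clocks by independent copies of any stationary point process whose waiting times have finite variance.

In potential games and irreducible supermodular games, convergence holds for every such clock. Play approaches perturbed equilibrium in the medium run (in the supermodular case, from almost every initial state). It concentrates on Lyapunov stable equilibria in the long run (in the potential case, if there are finitely many equilibria).

For stable games we find a condition on waiting times that is necessary and sufficient for medium run convergence from all initial conditions in all such games. It is also sufficient for long run convergence. Gamma and Weibull waiting times satisfy it exactly when their shape parameter is at most one. With three-stage Erlang waiting times, long run convergence can fail.

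*JEL classification:* C72; C73

*Keywords:* Population games; Perturbed best response; Asynchronous revision; Volterra equations

## 1. Introduction

An evolutionary argument for equilibrium play must say how agents revise their strategies and when they do so. The first question has been studied at length. The second is usually settled by giving each agent a Poisson clock. This makes aggregate behavior a Markov chain, but it also means that an agent who has just revised is as likely to revise now as one who has waited for years. Contracts, periodic reviews, and tasks that take time to finish are all ruled out.

In this paper we ask which convergence results survive without this assumption. Our starting point is the main result of Hofbauer and Sandholm [6, Theorems 4.1 and 4.2]. Their agents have Poisson clocks and best respond to randomly disturbed payoffs. They show that in stable, potential, and supermodular games, a large population approaches perturbed equilibrium in the medium run, and stays near Lyapunov stable equilibria in the long run.

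We keep their games and their disturbances, but let the agents' clocks be independent copies of any stationary point process whose waiting times have finite variance. Waiting times may be deterministic or serially correlated, and agents may differ permanently in their revision rates.

The three classes of games respond differently to this change. In potential games and irreducible supermodular games, both kinds of convergence hold for every clock. As in [6], the long run result for potential games assumes finitely many equilibria, and the medium run result for supermodular games excludes a null set of initial states.

In stable games the clock matters. We identify the clocks under which medium run convergence holds in every stable game from every initial condition, and call them *damping*. They also yield long run convergence. Every clock whose waiting times have a strictly decreasing density is damping. For each clock that is not damping, we construct a stable game in which logit choice can cycle.

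Since the population state is no longer Markov, the approximation theorems of Benaïm [1] and Benaïm and Hirsch [2] used in [6] do not apply. We instead approximate play by a Volterra integral equation and analyze that equation in each class of games. We then exclude unstable behavior by a change of measure. This last step adapts the comparison of entry and exit probabilities behind [1,2].

Later work has extended the Markov theory to differential inclusions [14], to cooperative diffusions [7], and to payoffs with their own dynamics [3,12]. The closest work on timing that we know is by Kara, Martins, and Arcak [8], who study pairwise comparison dynamics with Erlang clocks. They prove convergence of the mean dynamic in potential games, and in strictly stable games when the protocol is impartial and the clock is fast enough. They do not treat perturbed best responses, supermodular games, selection among equilibria, or necessary conditions.

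Several of our tools have earlier sources. The correlation inequality that we use for stable games underlies the multipliers of O'Shea and of Zames and Falb [18]. Kharitenko and Scherer [9] showed, for discrete time feedback systems, that the absence of such a multiplier can be turned into a counterexample by duality and the use of many copies of the system. Our converse follows that plan. Our Lyapunov functional for potential games is of the kind used by Levin and Nohel [11]. For supermodular games we adapt Hirsch's theory of monotone systems; see Smith [15] and, for differential equations with infinite delay, Wu [17].

Section 2 presents the model, and Section 3 analyzes its mean dynamic. Section 4 states the convergence theorems. Section 5 contrasts Poisson clocks with other clocks. The proofs are in the Appendix.

## 2. The model

### 2.1. Population games

There are finitely many populations $p$. Population $p$ has integer mass $m^p$ and $n^p\ge2$ strategies, and $m=\sum_pm^p$. The set of states is $X=\{x\ge 0:\sum_ix_i^p=m^p\text{ for all }p\}$, with tangent space $TX$. A *population game* is a $C^1$ map $F$ assigning a payoff $F_i^p(x)$ to each strategy.

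A revising agent in population $p$ adds a fresh disturbance with law $\nu^p$ to his payoff vector $\pi^p$ and picks the best strategy. Let $C^p(\pi^p)$ be the resulting choice probabilities. We assume throughout that $\nu$ is *admissible*: each $\nu^p$ has a strictly positive density, and each $C^p$ is $C^1$. Put
$$\Phi(x)=\big(m^pC^p(F^p(x))\big)_p\in\operatorname{int}X .$$
The fixed points of $\Phi$ form the set $PE$ of *perturbed equilibria*. They are the rest points of
$$\dot x=\Phi(x)-x. \tag{P}$$
Let $LS\subseteq PE$ be the set of rest points that are Lyapunov stable under (P). Neither set depends on the clocks.

We use two facts from [5] and [6, Appendix]. First, $\Phi(x)=\nabla W(F(x))$ for a convex $C^2$ function $W$. Second, there is a continuous function $V$ on $\operatorname{int}X$ such that $\Phi(x)$ is the unique maximizer of $y\cdot F(x)-V(y)$.

### 2.2. Evolution with general revision clocks

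Population $p$ has $Nm^p$ agents. Each agent revises at the points of his own *clock*. The clocks are independent copies of a stationary simple point process on $\mathbf R$ that is almost surely nonempty and has finite intensity $\lambda$. They are independent of the disturbances. Let $G$ be the (Palm) distribution of the waiting time between successive revisions. **We assume throughout that $G$ has finite variance.**

The time elapsed since an agent's last revision has the nonincreasing density and the tail
$$k(s)=\lambda(1-G(s)),\qquad \theta(t)=\int_t^\infty k(s)\,ds \qquad (s,t\ge0).$$
Finite variance means that $\int_0^\infty\theta<\infty$. We set $k=0$ on $(-\infty,0)$ and write $(k*y)(t)=\int_0^\infty k(s)y(t-s)\,ds$. The model of [6] has $k(s)=e^{-s}$.

Let $X_t^N\in X$ be the vector of strategy counts at time $t$, divided by $N$. Let $R_t^N$ be the same vector for the agents who have not revised during $(0,t]$. Strategies at time $0$ may depend on the clocks, as they will if play has a past.

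An *initial condition* is a nonnegative, componentwise nonincreasing function $r$ with $\sum_ir_i^p(t)=m^p\theta(t)$. Play *starts from* $r$ if $R_t^N\to r(t)$ in probability for each $t$. If initial strategies are independent of the clocks and $X_0^N\to x_0$, then $r=\theta x_0$, and we say that play starts from the state $x_0$.

Sorting agents by the time of their last revision gives the mean dynamic
$$x(t)=r(t)+\int_0^tk(t-s)\Phi(x(s))\,ds. \tag{V}$$
By Picard iteration, it has a unique solution in $X$. For $k(s)=e^{-s}$ and $r=\theta x_0$, it reduces to (P).

A *complete solution* is a continuous $x:\mathbf R\to X$ with $x=k*\Phi(x)$. The constant complete solutions are the perturbed equilibria.

## 3. Analysis of the mean dynamic

### 3.1. Stable games

The game $F$ is *stable* if $z\cdot DF(x)z\le0$ for all $z\in TX$ and $x\in X$. It then has a unique perturbed equilibrium [6, Theorem 3.1].

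For a function $\varphi$ and $h>0$, let
$$\Delta_h\varphi(s)=\frac{\varphi(s+h)+\varphi(s-h)-2\varphi(s)}{\min\{h^2,1\}},\qquad \Delta_0\varphi=\varphi'',\qquad J(h,\varphi)=\int_0^\infty k\,\Delta_h\varphi .$$
We call the clock *damping* if it satisfies two conditions.

**(C)** There is a probability measure $\rho$ on $[0,\infty)$ such that $\int J(h,\varphi)\,\rho(dh)\ge0$ for all nonnegative $\varphi\in C_c^\infty(0,\infty)$.

**(N)** There is no $b>0$ such that $G$ has a density that is constant on each interval $(jb,(j+1)b)$, $j=0,1,\dots$

Condition (C) says that some average of the second differences of $k$ is nonnegative on $(0,\infty)$. With $\rho=\delta_0$, it says that $k$ is convex there, or equivalently that $G$ has a nonincreasing density. Condition (N) excludes histograms.

**Theorem 3.1.**

(i) *If the clock is damping and $F$ is stable, then the perturbed equilibrium is the only complete solution. Solutions of (V) converge to it, uniformly in $r$.*

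(ii) *If the clock is not damping, then there is a stable game with two strategies per population that has a nonconstant periodic complete solution under logit choice.*

For familiar distributions, the condition is easy to check.

**Proposition 3.2.** *Suppose that $G$ has a unimodal density, or that $G$ vanishes near $0$. Then (C) holds if and only if $G$ has a nonincreasing density.*

Thus gamma and Weibull clocks are damping exactly when the shape parameter is at most one. Deterministic, uniform, and lognormal clocks are not damping.

### 3.2. Potential games

The game $F$ is a *potential game* if $F=\nabla f$ for some function $f$. In this case $\Pi=f-V$ is a strict increasing Lyapunov function for (P), and its critical points form $PE$ [6, Theorem 3.2].

Under a general clock, we evaluate the cost $V$ at the choices that agents made when they last revised. For a continuous path $x:\mathbf R\to X$, let
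$$\mathcal L(x)=f(x(0))-\int_0^\infty k(s)\,V\big(\Phi(x(-s))\big)\,ds .$$

**Theorem 3.3.** *Let $F$ be a potential game. For every clock, $\mathcal L$ is nondecreasing along complete solutions, and every solution of (V) converges to a connected subset of $PE$.*

### 3.3. Supermodular games

Let $d=\sum_p(n^p-1)$, and describe states by the $d$ coordinates $v_j^p=\sum_{i>j}x_i^p$. The game $F$ is *supermodular* if $\partial(F^p_{i+1}-F_i^p)/\partial v_j^q\ge0$ for all indices and states.

It is *irreducible* if, at every state and for every nonempty proper set $I$ of coordinates, one of these inequalities is strict for some $(j,q)\notin I$, some population $p$ with a coordinate in $I$, and some $i$. These are the definitions of [6].

**Theorem 3.4.** *Let $F$ be an irreducible supermodular game. For every clock and almost every $x_0\in X$, the solution of (V) with $r=\theta x_0$ converges to a point of $PE$.*

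## 4. Convergence theorems

### 4.1. Convergence in the medium run

Following [6], play *converges in the medium run* to $A$ from a given initial condition if for every open $O\supseteq A$ there is a $T_0$ such that
$$\lim_{N\to\infty}P\big(X_t^N\in O\text{ for all }t\in[T_0,T]\big)=1\qquad\text{for all }T\ge T_0 .$$
Convergence is *uniform* if one $T_0$ serves for all initial conditions.

**Theorem 4.1.** *Fix a clock whose waiting times have finite variance.*

(i) *Play converges in the medium run to $PE$ from every initial condition, in every stable game and under every admissible $\nu$, if and only if the clock is damping. In that case convergence is uniform.*

(ii) *In a potential game, play converges in the medium run to a connected subset of $PE$ from every initial condition.*

(iii) *In an irreducible supermodular game, play converges in the medium run to a point of $PE$ from almost every state.*

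*In (ii) and (iii), convergence is uniform if $PE$ is a singleton.*

### 4.2. Convergence in the long run

Although $X_t^N$ need not be Markov, its law converges as $t\to\infty$ to a distribution $\mu^N$ that does not depend on initial strategies (Lemma A.7). Play *converges in the long run* to $A$ if $\mu^N(O)\to1$ as $N\to\infty$ for every open $O\supseteq A$.

**Theorem 4.2.** *Fix a clock whose waiting times have finite variance. Play converges in the long run to $LS$ in each of the following cases.*

(i) *$F$ is stable and the clock is damping.*

(ii) *$F$ is a potential game and $PE$ is finite.*

(iii) *$F$ is an irreducible supermodular game.*

Poisson clocks are damping, so this theorem contains [6, Theorem 4.2].

## 5. Contrasting Poisson clocks and other clocks

In a potential game, each revision replaces an old choice by one that does better against current payoffs, net of the cost $V$. The age of the old choice is irrelevant. In a supermodular game, higher past play leads to higher current play, however the past is weighted. Stable games have neither property. Their payoffs can drive rotation, and the timing of revisions decides whether the rotation dies out.

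The effect of timing can persist in the long run.

**Proposition 5.1.** *Let waiting times be sums of three independent exponential variables with mean one. There are a stable game with two populations, each with two strategies, and an admissible $\nu$ for which play does not converge to $PE$ in the long run.*

We note three limits of our results. The initial conditions that prove necessity in Theorem 4.1(i) correlate an agent's strategy with the time since his last revision. We do not determine exactly which clocks yield long run convergence in all stable games. Finally, in Theorem 4.1(iii) we do not show that the full measure set can be taken to be open, as [6] does for Poisson clocks.

## Appendix

The letter $K$ denotes constants that may change from line to line. Paths $\mathbf R\to X$ carry the topology of locally uniform convergence, and $\sigma_tx=x(t+\cdot)$. For bounded measurable $y$ we have $(k*y)(t)=\lambda\int\!\int_{t-s}^ty(\tau)\,d\tau\,G(ds)$. Hence
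$$(k*y)'(t)=\lambda\int\big(y(t)-y(t-s)\big)\,G(ds) \tag{1}$$
almost everywhere, and everywhere if $y$ is continuous.

Solutions of (V) and complete solutions are uniformly Lipschitz. So the set $\mathcal S$ of complete solutions is compact. For a solution $x$ of (V), the set $\omega(x)$ of limit points of $\sigma_tx$ as $t\to\infty$ is a nonempty, compact, shift-invariant subset of $\mathcal S$. More generally, if the $x_j$ solve (V) and $t_j\to\infty$, then $\sigma_{t_j}x_j$ has a subsequence converging in $\mathcal S$. Consequently, if $\mathcal S$ is a singleton, solutions of (V) converge to it uniformly in $r$. Every complete solution solves (V) on $[0,\infty)$ for a suitable $r$.

### A.1. Stable games

Let $\mathcal D$ be the set of nonnegative $C^2$ functions on $\mathbf R$ that vanish at $0$ and are bounded together with their first two derivatives.

**Lemma A.1.** *Let the clock be damping, and let $D\in\mathcal D$ satisfy $J(h,D)\le0$ for all $h>0$. Then the zero set of $D$ is not contained in $b\mathbf Z$ for any $b>0$.*

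**Proof.** Let $I(\varphi)=\int J(h,\varphi)\rho(dh)$, with $\rho$ as in (C). For a nonnegative test function supported in $(-\infty,0)$,
$$I(\varphi)=\int_{(0,\infty)}\int_0^\infty \frac{k(s)\varphi(s-h)}{\min\{h^2,1\}}\,ds\,\rho(dh)\ge0. \tag{2}$$
By (C) and mollification, $I\ge0$ on all nonnegative $C^2$ functions with compact support in $\mathbf R\setminus\{0\}$.

Any $\varphi\in\mathcal D$ satisfies $\varphi(s)\le Ks^2$ and $|\varphi'(s)|\le K|s|$. So we can cut it off near $0$ and near infinity while keeping its $C^2$ norm bounded. Dominated convergence then gives $I\ge0$ on $\mathcal D$.

By continuity in $h$, the hypothesis gives $I(D)\le0$. If $\varphi\ge0$ is a test function supported in $\{D>0\}$, then $D-\varepsilon\varphi\in\mathcal D$ for small $\varepsilon>0$. Thus $0\ge I(D)\ge\varepsilon I(\varphi)\ge0$, and $I(\varphi)=0$.

Suppose that $D>0$ off $b\mathbf Z$. Then (2) forces $\rho=\delta_0$. So $k$ is convex on $(0,\infty)$ and affine on each interval $(jb,(j+1)b)$. This contradicts (N). $\square$

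**Proof of Theorem 3.1(i).** Let $e$ be the perturbed equilibrium.

*Step 1. The only shift-invariant probability measure on $\mathcal S$ is the point mass at $e$.*

Let $x$ be drawn from such a measure. Put $y=\Phi(x)$ and $\pi=F(x)$, and define
$$R(\tau)=E[y(0)\cdot\pi(\tau)],\qquad D(\tau)=R(0)-R(\tau).$$
By (1), $y$ and $\pi$ are $C^1$ with bounded derivatives. By stationarity, $R''(\tau)=-E[y'(-\tau)\cdot\pi'(0)]$, which is bounded and continuous. Also,
$$D(\tau)=E\big[W(\pi(\tau))-W(\pi(0))-\nabla W(\pi(0))\cdot(\pi(\tau)-\pi(0))\big]\ge0 .$$
Thus $D\in\mathcal D$. Since $W$ is convex, $D(\tau)=0$ if and only if $y(\tau)=y(0)$ almost surely. So the zeros of $D$ form a closed subgroup of $\mathbf R$.

Because $x=k*y$, we have $E[x(0)\cdot\pi(h)]=R(0)-\int k(s)D(s+h)\,ds$. Therefore
$$E\big[(x(h)-x(0))\cdot(\pi(h)-\pi(0))\big]=\min\{h^2,1\}\,J(h,D). \tag{3}$$
The left side is nonpositive because $F$ is stable. By Lemma A.1 the subgroup is $\mathbf R$. So $y$ is constant, and $x\equiv e$.

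*Step 2. The linearization at $e$ is stable.*

Let $\hat k$ be the Laplace transform of $k$. For $\xi\ne0$ and $D(s)=1-\cos\xi s$,
$$\min\{h^2,1\}\,J(h,D)=2(1-\cos\xi h)\operatorname{Re}\hat k(i\xi).$$
Lemma A.1 therefore gives $\operatorname{Re}\hat k(i\xi)>0$. Since $\hat k(0)=1$ and $\hat k$ vanishes at infinity, the minimum principle gives $\operatorname{Re}\hat k>0$ on the closed right half-plane.

Let $A=D\Phi(e)=H\,DF(e)$, acting on $TX$, where $H=D^2W(F(e))$ is positive semidefinite. Suppose that $Az=\zeta z$ with $\zeta\neq0$ and $z\ne0$, and put $u=DF(e)z$. Then $0<\bar u\cdot Hu=\zeta\,\bar u\cdot z$, while $\operatorname{Re}(\bar u\cdot z)\le0$ by stability. Hence $\operatorname{Re}\zeta\le0$. It follows that $I-\hat kA$ is invertible on the closed right half-plane.

By the Paley–Wiener theorem [4, Chapter 2, Theorem 4.1], this invertibility implies that the kernel $kA$ has an integrable resolvent. So solutions of $z(t)=g(t)+\int_0^tk(t-s)Az(s)\,ds$ satisfy $\sup_{[0,T]}|z|\le K\sup_{[0,T]}|g|$, with $K$ independent of $T$.

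*Step 3.* Let $x\in\mathcal S$. Limit points of the time averages of $\delta_{\sigma_tx}$ over $[-T,0]$ are invariant. By Step 1, there are $t_j\to-\infty$ with $\sigma_{t_j}x\to e$.

The function $z(t)=x(t_j+t)-e$ solves the linear equation of Step 2, with
$$|g(t)|\le\varepsilon_j+\sup_{s\in[0,t]}|\Phi(e+z(s))-e-Az(s)|,\qquad \varepsilon_j=\int_0^\infty k(s)|\Phi(x(t_j-s))-e|\,ds\to0 .$$
The supremum is $o(\sup_{[0,t]}|z|)$. A first exit argument gives $\sup_{t\ge0}|z(t)|\le2K\varepsilon_j$ for large $j$. Hence $x\equiv e$. $\square$

The converse requires an interpolation lemma.

**Lemma A.2.** *Let $\gamma,\varpi:\mathbf R\to\mathbf R^M$ be smooth and $\ell$-periodic. Suppose that for some $c>0$,*
$$(\gamma(t)-\gamma(s))\cdot(\varpi(t)-\varpi(s))\le-c|t-s|^2\quad\text{whenever }|t-s|\le\ell/2 .$$
*Then there is a smooth $H:\mathbf R^M\to\mathbf R^M$ with $H\circ\gamma=\varpi$ and with $DH$ negative definite everywhere.*

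**Proof.** The hypothesis makes $\gamma$ a smooth embedding of the circle. It also makes $\gamma(t)\mapsto\gamma(t)+\kappa\varpi(t)$ a contraction for small $\kappa>0$. By Kirszbraun's theorem, this map extends to a contraction $\Gamma$ of $\mathbf R^M$. Then $H_1=(\Gamma-\mathrm{id})/\kappa$ is a Lipschitz interpolant whose derivative is uniformly negative definite almost everywhere.

For $z$ near the curve, let $\gamma(t(z))$ be the nearest point of the curve, and put
$$H_2(z)=\varpi(t(z))-\Lambda\,\big(z-\gamma(t(z))\big).$$
On the curve, the quadratic form of $DH_2$ at $a\gamma'+n$, with $n\perp\gamma'$, is $a^2\gamma'\cdot\varpi'+a\,n\cdot\varpi'-\Lambda|n|^2$. For large $\Lambda$, then, $DH_2$ is uniformly negative definite in a tube around the curve. In this tube $|H_1-H_2|\le K\delta$, where $\delta$ is the distance to the curve.

Given $\varepsilon>0$, for small $\eta$ there is a smooth cutoff $\chi$ supported in the tube, with $\chi=1$ where $\delta\le\eta$ and with $|\nabla\chi|\le\varepsilon/\delta$. Let $H_1^\eta$ be the mollification of $H_1$ at scale $\eta$, and put $H=\chi H_2+(1-\chi)H_1^\eta$. Then $DH$ is within $K\varepsilon$ of a convex combination of $DH_2$ and $DH_1^\eta$. Take $\varepsilon$ small. $\square$

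**Proof of Theorem 3.1(ii).** All populations will have unit mass and two strategies, and the second strategy will pay zero. Under logit choice, the first is chosen with probability $1/(1+e^{-\pi})$ when it pays $\pi$.

*Suppose that (N) fails.* Let $\psi(u)=\frac12\tanh(u/2)$. The Hamiltonian system $\dot q_1=\psi(q_2)$, $\dot q_2=-\psi(q_1)$ has a nonconstant, centrally symmetric periodic orbit. Choose $a>0$ so that $z(t)=q(a\lambda t)/a$ has period $b$. Consider the stable game
$$F_1^1=a(x_1^2-\tfrac12),\qquad F_1^2=-a(x_1^1-\tfrac12).$$
Put $y=(\frac12+\psi(az_2),\frac12-\psi(az_1))$. By symmetry, each component of $y$ has mean $\frac12$ and each component of $z$ has mean zero.

The density of $G$ is constant between multiples of $b$, so (1) gives $(k*y)'=\lambda(y-\frac12)=z'$. Comparing means, $k*y=\frac12+z$. This is the required solution.

*Suppose that (C) fails.* We proceed in three steps.

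*Step 1. Separation.* For nonnegative $\varphi\in C_c^\infty(0,\infty)$, the function $J(\cdot,\varphi)$ extends continuously to $[0,\infty]$, with $J(\infty,\varphi)=-2\int k\varphi\le0$. These functions form a convex cone in $C[0,\infty]$.

If the cone contained no strictly negative function, the Hahn–Banach theorem would give a probability measure on $[0,\infty]$ satisfying the inequality in (C). This measure cannot be $\delta_\infty$. Discarding its atom at $\infty$ and renormalizing would then yield (C). So there are $\varphi$ and $c>0$ with $J(h,\varphi)\le-3c$ for all $h$. After scaling, $\varphi\le\frac12$.

Let $\beta\geq0$ be a smooth function with integral one, supported so near $0$ that $\beta(t)\varphi(-t)\equiv0$ and that $D=\varphi*\beta$ satisfies $J(h,D)\le-2c$ for all $h$. Write a subscript $\ell$ for periodization, so that $D_\ell=\sum_{j\in\mathbf Z}D(\cdot+j\ell)$.

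If $D$ is supported in $[-L,L]$ and $h\le\ell/2$, then $\Delta_h(D_\ell-D)$ is uniformly bounded and vanishes on $[0,\ell/2-L]$. So we can fix a large $\ell$ with $J(h,D_\ell)\le-c$ for all $h\le\ell/2$.

*Step 2. A scalar cycle.* For $\ell$-periodic functions $x$ and $\pi$, let
$$Q_h(x,\pi)=\frac1{\min\{h^2,1\}}\int_0^\ell\big(x(t+h)-x(t)\big)\big(\pi(t+h)-\pi(t)\big)\,dt .$$
Put $y_0(t)=1-\varphi_\ell(-t)$. Then $\int_0^\ell y_0(t-\tau)\beta_\ell(t)\,dt=1-D_\ell(\tau)$. The computation giving (3) shows that
$$Q_h(k*y_0,\beta_\ell)=J(h,D_\ell)\le-c\qquad(0<h\le\ell/2).$$
For $j\ge4$, define
$$y_j(t)=1-\big(\varphi_\ell(-t)+j^{-1}\big)e^{-j^2\beta_\ell(t)}\in[\tfrac14,1),$$
$$\pi_j(t)=\log\frac{y_j(t)}{1-y_j(t)}=j^2\beta_\ell(t)+\log y_j(t)-\log\big(\varphi_\ell(-t)+j^{-1}\big).$$
Since $\beta_\ell(t)\varphi_\ell(-t)\equiv0$, we have $y_j\to y_0$ uniformly. By (1), $k*y_j\to k*y_0$ in $C^1$. The last two terms of $\pi_j$ are $O(j)$ in $C^1$, so $j^{-2}\pi_j\to\beta_\ell$ in $C^1$.

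The form $Q_h$ is continuous on $C^1\times C^1$, uniformly in $h$. So for some $j$, the smooth functions $x=k*y_j$ and $\pi=\pi_j$ satisfy $\sup_{0<h\le\ell/2}Q_h(x,\pi)<0$.

*Step 3. The game.* Let $\gamma(t)=(x(t+p\ell/M))_{p=1}^M$ and $\varpi(t)=(\pi(t+p\ell/M))_{p=1}^M$. The normalized integrand of $Q_h$ extends continuously to $h=0$. Its Riemann sums therefore converge uniformly in $h$ and in the starting point. So Lemma A.2 applies for large $M$.

The game $F_1^p(x)=H_p(x_1^1,\dots,x_1^M)$ is stable. Along $\gamma$, population $p$ chooses its first strategy with probability $y_j(t+p\ell/M)$. Hence $\gamma$ is a nonconstant periodic complete solution. $\square$

**Proof of Proposition 3.2.** If $G$ has a nonincreasing density, take $\rho=\delta_0$. Otherwise $k$ is concave and positive on $(0,2\varepsilon)$ for all small $\varepsilon$.

Let $s<\varepsilon$. For $h<s$, concavity gives $\Delta_hk(s)\le0$. For $h>s$, we have $k(s+h)+k(s-h)-2k(s)\le-k(s)<0$. Take a nonzero $\varphi\ge0$ supported in $(0,\varepsilon)$. Since $J(h,\varphi)=\int\varphi\,\Delta_hk$ for $h>0$, we get $J(h,\varphi)\le0$ for all $h$, strictly if $h\ge\varepsilon$.

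So (C) could hold only with $\rho=\delta_0$. Then $G$ would have a nonincreasing density. $\square$

### A.2. Potential games

**Proof of Theorem 3.3.** Let $x\in\mathcal S$ and $y=\Phi(x)$. By (1),
$$\frac d{dt}\mathcal L(\sigma_tx)=\lambda\int\Big[F(x(t))\cdot\big(y(t)-y(t-s)\big)-V(y(t))+V(y(t-s))\Big]G(ds). \tag{4}$$
The integrand is nonnegative, and vanishes only if $y(t-s)=y(t)$. So the derivative is nonnegative, and by (1) it vanishes only if $x'(t)=0$.

Now let $x$ solve (V). Put $y=\Phi(x)$ on $[0,\infty)$, and $y\equiv z$ on $(-\infty,0)$ for some $z\in\operatorname{int}X$. Let $\hat x=k*y$, so that $|\hat x-x|\le K\theta$. Define
$$L(t)=f(\hat x(t))-(k*V(y))(t).$$
Its derivative is given almost everywhere by (4), with $F(\hat x(t))$ in place of $F(x(t))$. Thus $L'\ge-K\theta$.

Since $L$ is bounded and $\theta$ is integrable, $L$ converges, and $\mathcal L$ equals its limit throughout $\omega(x)$. By (4), $\omega(x)$ consists of constants. So the limit set of $x$, which is connected, lies in $PE$. $\square$

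If $r=\theta z$, then $\hat x=x$, and $L$ is nondecreasing with $L(0)=\Pi(z)$. Hence
$$\mathcal L\ge\Pi(z)\ \text{ on }\omega(x)\qquad\text{when }r=\theta z,\ z\in\operatorname{int}X. \tag{5}$$

### A.3. Supermodular games

We use the coordinates of Section 3.3. In them $X$ is a closed sublattice of $[0,m]^d$, and (V) keeps its form. Write $a\ll b$ if every coordinate of $b-a$ is positive, and let $\mathbf 1=(1,\dots,1)$.

The computation in [6, proof of Theorem 3.3] shows that $D\Phi$ is nonnegative and irreducible; it applies to diagonal entries as well. So $\Phi(b)-\Phi(a)=M(b-a)$ for a nonnegative irreducible matrix $M$, and (P) preserves order. For $e\in PE$, let $\operatorname{sp}(e)$ be the Perron root of $D\Phi(e)$, and let $q\gg0$ be its eigenvector with $\max_iq_i=1$.

Call $a$ a *subequilibrium* if $\Phi(a)\ge a$, and a *strict* one if $\Phi(a)\gg a$. Superequilibria are defined by the reverse inequalities. For a solution $x$, let $x_*=\liminf_{t\to\infty} x(t)$, taken coordinatewise. By monotonicity of $\Phi$, the point $x_*$ is a superequilibrium, and so is the infimum of a complete solution. Similarly, $\limsup x$ is a subequilibrium.

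We need four elementary facts, together with their mirror images under reversal of the order.

**(M1)** *If $a$ and $b$ are bounded and $a(t)-b(t)\ge\int_{t_0}^tk(t-s)[\Phi(a(s))-\Phi(b(s))]\,ds$ for $t\ge t_0$, then $a\ge b$ on $[t_0,\infty)$.*

Apply Gronwall's inequality to the negative part of $a-b$.

**(M2)** *For each strict subequilibrium $a$ there is an $L$ with the following property. A solution with $x\ge a$ on an interval of length $L$ satisfies $x\gg a$ from then on, and $x_*\gg a$.*

Choose $L$ with $(1-\theta(L))\Phi(a)\gg a$. This vector bounds $x(t)$ from below whenever $x\ge a$ on $[t-L,t]$.

**(M3)** *Let $v(c)$, $0<c\le c_0$, be a continuous curve of strict subequilibria. A superequilibrium $b$ with $b\ge v(c)$ for some $c$ satisfies $b\gg v(c_0)$.*

Indeed, $b\ge v(c)$ implies $b\ge\Phi(v(c))\gg v(c)$. So the set of such $c$ is both open and closed.

**(M4)** *Let $d\ge2$. If complete solutions $x\le w$ agree in one coordinate at one time $t$, then $x=w$.*

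Fix $\kappa\in(0,1]$ with $k(\kappa)>0$ and $\theta(\kappa)>0$. If $w_i(t)=x_i(t)$, then $\Phi_i(w)=\Phi_i(x)$ on $[t-\kappa,t]$. Irreducibility at time $t$ forces $w(t)=x(t)$. Thus $\Phi(w)=\Phi(x)$ on $[t-\kappa,t]$, and since $M$ has no zero column, $w=x$ there. Iterate backward, and use uniqueness forward.

Suppose that $\operatorname{sp}(e)=1$. This eigenvalue is simple, so the implicit function theorem gives a $C^1$ curve $v(c)$, defined for small $|c|$, and a scalar function $\alpha$ with
$$\Phi(v(c))-v(c)=\alpha(c)\,q,\qquad v(0)=e,\qquad v'(0)=q,\qquad v'\ge q/2. \tag{6}$$

**Lemma A.3.** *Let $x$ solve (V), and let the constant path $e$ belong to $\omega(x)$. If $\operatorname{sp}(e)\le1$, then $x(t)\to e$.*

**Proof.** If $\operatorname{sp}(e)<1$, then for small $c>0$ the points $e-cq$ and $e+cq$ are a strict subequilibrium and a strict superequilibrium. The claim follows from (M2).

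Now let $\operatorname{sp}(e)=1$, and suppose that $x$ does not converge to $e$. Use the norm $\|z\|=\max_i|z_i|/q_i$, in which $A=D\Phi(e)$ has norm one.

For each small $\delta$, the solution makes arbitrarily long stays near $e$ and then reaches distance $\delta$. Taking limits at the first such times gives $x_\delta\in\omega(x)$ with $\|x_\delta-e\|\le\delta$ on $(-\infty,0]$, and with equality at $0$. By (1), the functions $(x_\delta-e)/\delta$ are uniformly Lipschitz on $(-\infty,0]$. Along a sequence $\delta\to0$, they converge to a bounded solution of $z=k*Az$ with $\|z(0)\|=1$.

Iterating gives $z=k^{*j}*A^jz$. For every probability density $k$ and every $h$, we have $\|k^{*j}-k^{*j}(\cdot-h)\|_{L^1}\to0$ [16, Chapter 3]. So $z$ is constant, and $z=\pm q$. By symmetry, assume that $z=q$.

Put $c_1=3\delta/4$. Given any $L$, we can choose $\delta$ so that $x_\delta\gg v(c_1)$ on $[-L,0]$. If $\alpha(c)<0$ for some $c\in(0,c_1]$, then $v(c)\gg e$ is a strict superequilibrium. By (M2), $x\le v(c)$ eventually, which contradicts $x_\delta(0)\gg v(c_1)$. So $\alpha\ge0$ on $[0,c_1]$.

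For any $L'>L$, there is a time $t_0\geq L'$ such that $x\ge v(c_1)$ on $[t_0-L,t_0]$ and $\|x-e\|\le\delta$ on $[t_0-L',t_0]$. For $t\ge0$, it follows that
$$x(t_0+t)\ge\theta(t)v(c_1)-E(t)\,q+\int_0^tk(t-s)\Phi(x(t_0+s))\,ds,$$
where $E(t)=K\big(\delta\,\theta(t+L)+\theta(t+L')\big)$ and $K$ does not depend on $\delta$, $L$, or $L'$.

With $\kappa$ as in the proof of (M4), let $K'=2/(\kappa\theta(\kappa))$. Define $c(t)=c_1$ for $t<0$, and
$$c(t)=c_1-K'\Big(E(0)+\int_0^tE\Big)\qquad(t\ge0).$$
Because $\theta$ is integrable, we can choose first $L$, then $\delta$, and then $L'$ so that $c(t)\ge\delta/4$ for all $t$.

Since $E$ is nonincreasing, $c(t-s)-c(t)\ge K'\kappa E(t)$ for $s\ge\kappa$ and $t\ge0$. By (6), the path $b=v(c(\cdot))$ satisfies $k*b-b\ge Eq$ on $[0,\infty)$. Also $\Phi(b)\ge b$. Hence
$$b(t)\le\theta(t)v(c_1)-E(t)\,q+\int_0^tk(t-s)\Phi(b(s))\,ds .$$
Now (M1) gives $x(t_0+t)\ge b(t)\ge v(\delta/4)\gg e$ for all $t\ge0$. This contradicts $e\in\omega(x)$. $\square$

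**Lemma A.4.** *Let $d\ge2$, and let $x$ be a nonconvergent solution of (V) with initial condition $r$. There is a strict subequilibrium $a\gg x_*$ such that $w_*\gg a$ for every solution $w$ with initial condition $r+\theta\delta$, where $\delta\gg0$.*

**Proof.** Fix such a $w$, and let $g=w-x$. By (M1), $g\ge0$. In fact $g\gg0$: we have $g(0)=\delta$, and since $M$ has no zero row, no coordinate can vanish for a first time. Call a limit point $(\tilde x,\tilde w)$ of $(\sigma_tx,\sigma_tw)$ as $t\to\infty$ a *limit pair*.

*Step 1. There is an $h_0>0$ such that all limit pairs satisfy $\tilde w\ge\sigma_h\tilde x$ for $|h|\le h_0$.*

For $h>0$, the function $x(\cdot+h)$ solves (V) with forcing term
$$r(t+h)+\int_0^hk(t+h-s)\Phi(x(s))\,ds .$$
This differs from $r(t)$ by at most $mhk(t)$ in each coordinate.

For small $h$, we have $\Phi(w(s))-\Phi(x(s+h))\ge mh\mathbf 1$ on $[0,1]$. For $t\ge1$, we have $\int_0^1k(t-s)\,ds\ge k(t)$. So the surplus on $[0,1]$ covers the difference in forcing terms, and (M1) with $t_0=1$ gives $w(t)\ge x(t+h)$ for $t\ge1$. The same argument gives $w(t+h)\ge x(t)$.

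*Step 2. There is an $\eta>0$ with $g\ge\eta\mathbf 1$ at all times.*

Otherwise there are $t_j\to\infty$ at which $\min_ig_i$ attains its minimum $\eta_j>0$ over $[0,t_j]$, with $\eta_j\to0$. Pass to a limit pair along these times. By (M4), $\tilde w=\tilde x$, and by Step 1 this path is a constant $e$. By Lemma A.3, $\operatorname{sp}(e)>1$.

Choose $L$ and $\gamma$ with $(1-\theta(L))\operatorname{sp}(e)>\gamma>1$, and an integer $n$ with $\gamma^nq\gg\mathbf 1$. For large $j$, both solutions are close to $e$ on $[t_j-nL,t_j]$. Whenever $[t-L,t]$ lies in that interval, the bound $g\ge cq$ on $[t-L,t]$ implies $g(t)\ge\gamma cq$. Starting from $g\ge\eta_jq$ and iterating $n$ times, we obtain $g(t_j)\gg\eta_j\mathbf 1$, a contradiction.

*Step 3. All limit pairs satisfy $\tilde w\ge\sigma_h\tilde x$ for all $h\ge0$.*

Otherwise, let $[0,h^*]$ be the largest interval of shifts for which this holds. By Step 1, $h^*>0$. The set of limit pairs is compact, shift-invariant, and uniformly Lipschitz. So some limit pair has $\tilde w_i(0)=\tilde x_i(h^*)$ for some $i$.

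By (M4), $\tilde w=\sigma_{h^*}\tilde x$. Then $\sigma_{h^*}\tilde x\ge\sigma_h\tilde x$ for $0\le h\le h^*$, so $\tilde x$ is nondecreasing. It therefore converges, and $\tilde w(t)-\tilde x(t)\to0$. This contradicts Step 2.

*Step 4. Choice of $a$.*

Fix any $\tilde x\in\omega(x)$, independently of $w$, and put $a_0=\limsup_{t\to\infty}\tilde x(t)$. This is a subequilibrium with $a_0\ge x_*$.

Suppose first that $a_0\notin PE$. Let $z$ solve (P) from $a_0$, and put $a=z(1)$. The derivative $\dot z$ solves an irreducible cooperative linear system from a nonzero, nonnegative vector. So $\dot z\gg0$ at positive times, and $a\gg a_0$ is a strict subequilibrium. Take a limit pair $(\tilde x,\tilde w)$. By Step 3, the superequilibrium $b=\inf\tilde w$ satisfies $b\ge a_0$. Since (P) preserves order, $b\ge a$, and so $b\ge\Phi(a)\gg a$.

Suppose next that $a_0=e\in PE$. Some element of $\omega(\tilde x)\subseteq\omega(x)$ lies below $e$ and touches it. By (M4), $e\in\omega(x)$, and by Lemma A.3, $\operatorname{sp}(e)>1$. So $e+cq$ is a strict subequilibrium for $0<c\le c_0$, for some $c_0>0$. Put $a=e+c_0q$, and take a limit pair $(e,\tilde w)$. By Step 2 and (M3), $b=\inf\tilde w\gg a$.

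In both cases $a$ does not depend on $w$, and $w\ge a$ on arbitrarily long intervals. Now apply (M2). $\square$

**Proof of Theorem 3.4.** Let $d\ge2$. On a line parallel to $\mathbf 1$, the map $x_0\mapsto x_*$ is nondecreasing by (M1). By Lemma A.4, it jumps at each $x_0\in\operatorname{int}X$ whose solution does not converge. So the Borel set of such $x_0$ meets each of these lines in a countable set, and it is null by Fubini's theorem. The limit of a convergent solution is a fixed point of $\Phi$.

If $d=1$, suppose without loss of generality that $\Phi(x_0)\ge x_0$. By (M1), $x\ge x_0$. The forcing term of $x(\cdot+h)$ is then at least $\theta x_0$, so (M1) gives $x(\cdot+h)\ge x$. Thus $x$ is monotone and converges. $\square$

### A.4. Convergence in the medium run

The next lemma allows choice probabilities to be tilted, as we will need later.

**Lemma A.5.** *Fix $T,\varepsilon>0$ and a piecewise continuous $u:[0,T]\to TX$ with $\Phi(x)+u(t)\in X$ for all $x$ and $t$. Suppose that an agent of population $p$ who revises at time $t$ draws his strategy from $(\Phi^p(X^N_{t-})+u^p(t))/m^p$.*

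*There is a $c>0$ such that for large $N$ and any initial strategies, the following bounds hold for all $s,t\in[0,T]$ with probability at least $1-e^{-cN}$:*
$$|X^N_t-X^N_s|+|R_t^N-R_s^N|\le K|t-s|+\varepsilon,\qquad |R_t^N|\le K\theta(t)+\varepsilon,$$
$$\Big|X_t^N-R_t^N-\int_0^tk(t-\tau)\big(\Phi(X_\tau^N)+u(\tau)\big)d\tau\Big|\le\varepsilon .$$
*Here $K$ does not depend on $T$ or $\varepsilon$.*

**Proof.** Take a fine finite grid that includes the discontinuities of $u$. Let $t$ be a grid point and $I\subseteq[0,t]$ a grid interval. An agent revises during $I$ with probability at most $\lambda|I|$. His last revision before $t$ falls in $I$ with probability $\int_Ik(t-\tau)\,d\tau$. He does not revise during $(0,t]$ with probability $\theta(t)$.

By Hoeffding's inequality, the corresponding fractions of each population are close to their expectations, outside an event of exponentially small probability. This gives the first two bounds.

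Now condition on the clocks and the initial strategies, and fix a grid point $t$. The vector $N(X_t^N-R_t^N)$ is the sum of the unit vectors chosen at the agents' last revisions in $(0,t]$. Order these revisions in time and subtract conditional means. The result is a martingale with at most $Nm$ bounded increments. By Azuma's inequality, it is at most $\varepsilon N/4$ outside an event of exponentially small probability.

By the first paragraph, the sum of the conditional means, divided by $N$, is within $\varepsilon/4$ of the integral when the grid is fine enough. The first bound, applied with a smaller $\varepsilon$, extends the estimate from grid points to all $t$. $\square$

**Proof of Theorem 4.1.** Suppose that play starts from $r$. By Lemma A.5 and Gronwall's inequality, $X^N$ converges in probability to the solution of (V), uniformly on bounded intervals. Theorems 3.1(i), 3.3, and 3.4 then give the convergence claims in (i)–(iii).

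For necessity in (i), take the periodic solution $x$ of Theorem 3.1(ii). If an agent of population $p$ last revised at time $-s\le0$, draw his initial strategy independently from $\Phi^p(x(-s))/m^p$. Play then starts from $r(t)=\int_0^\infty k(t+s)\Phi(x(-s))\,ds$, for which the solution of (V) is $x$. So medium run convergence fails.

Finally, let $PE=\{e\}$. It suffices to show that $\mathcal S=\{e\}$. In a potential game, (4) shows that the forward and backward limit sets of any $x\in\mathcal S$ consist of constants, and so equal $\{e\}$. Then $\mathcal L$ is constant along $x$, and $x\equiv e$.

In a supermodular game, the solutions of (P) from $\inf x$ and $\sup x$ are respectively nonincreasing and nondecreasing, so both converge to $e$. Hence $e\le\inf x\le\sup x\le e$. $\square$

### A.5. Convergence in the long run

We first construct a stationary version of the process by coupling from the past [13].

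**Lemma A.6.** *For each $N$, the clocks and disturbances determine a unique process $(X_t^N)_{t\in\mathbf R}$, and this process is stationary.*

**Proof.** Since $\nu$ has full support, there is a positive probability that a disturbance makes strategy 1 optimal at every state. Given the clocks, divide time into consecutive intervals in each of which every agent revises.

The events that every agent's last disturbance in an interval is of this kind are independent, and have a common positive probability. So they occur infinitely often in both directions of time. At the end of such an interval, all agents play strategy 1 regardless of the past. This determines the process uniquely, in a way that commutes with time shifts. $\square$

**Lemma A.7.** *From any initial strategies, the law of $X_t^N$ converges as $t\to\infty$ to the marginal $\mu^N$ of the stationary process.*

**Proof.** The two processes coincide after the first such interval in positive time. $\square$

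To work with continuous paths, replace the stationary process by $\bar X_t^N=N\int_{t-1/N}^tX_s^N\,ds$. Apply Lemma A.5 on long intervals $[-L,L]$, and use the Arzelà–Ascoli theorem. For each neighborhood $\mathcal O$ of $\mathcal S$, we obtain a $c>0$ such that
$$P(\bar X^N\notin\mathcal O)\le e^{-cN}\quad\text{for large }N. \tag{7}$$
So the laws of $\bar X^N$ are relatively compact. Their limit points, which we call *limit laws*, are shift-invariant measures on $\mathcal S$. The limit points of $\mu^N$ are the marginals of the limit laws.

A *trap* is an open set $U$ of paths with two properties. Membership in $U$ depends only on the path up to time $0$, and $\sigma_T(\overline U\cap\mathcal S)\subseteq U$ for some $T>0$.

For $x\in\mathcal S$ and small $\delta\in TX$, let $x^\delta$ solve (V) with
$$r(t)=\int_0^\infty k(t+s)\big(\Phi(x(-s))+\delta\big)\,ds .$$

**Lemma A.8.** *Let $U$ be a trap and $x\in\mathcal S\setminus\overline U$. If $\omega(x^\delta)\subseteq U$ for arbitrarily small $\delta$, then $x$ is not in the support of any limit law.*

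**Proof.** The closed set $\overline U\setminus\sigma_T^{-1}U$ is disjoint from $\mathcal S$. By (7), the probability of leaving $U$ in one step of length $T$ is at most $e^{-cN}$, for some $c>0$. Let $A_n=\{\bar X^N\notin U,\ \sigma_{nT}\bar X^N\in U\}$. Stationarity gives
$$P(A_n)=P\big(\bar X^N\in U,\ \sigma_{nT}\bar X^N\notin U\big)\le ne^{-cN}. \tag{8}$$

Suppose that $x$ is in the support of a limit law, and pass to the corresponding subsequence. Take a small $\delta$ with $\omega(x^\delta)\subseteq U$. Let $\hat x=x$ on $(-\infty,0]$ and $\hat x=x^\delta-\theta\delta$ on $[0,\infty)$. Let $u=\Phi(x^\delta)-\Phi(\hat x)$ at positive times, and $u=0$ otherwise. Then
$$\hat x=k*(\Phi(\hat x)+u),\qquad |u(t)|\le K|\delta|\,\theta(t)\quad(t>0).$$
Since $\omega(\hat x)=\omega(x^\delta)$, we can fix $n$ with $\sigma_{nT}\hat x\in U$.

Let $Q$ be the law obtained by tilting choices by $u$ during $(0,nT]$. The past up to time $0$ has the same law under $P$ and $Q$. Its probability of lying in any given neighborhood of the past of $x$ is bounded away from zero for large $N$. If the neighborhood is small enough, then $\bar X^N\notin U$ on this event. Moreover, Lemma A.5, applied from a remote starting time, and Gronwall's inequality show that on this event $\bar X^N$ stays near $\hat x$ until time $nT$, with $Q$-probability tending to one. Hence $\liminf Q(A_n)>0$.

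Untilted choice probabilities are bounded away from zero. Therefore
$$dQ/dP\le\exp\Big(K\sum|u(\tau)|\Big),$$
where the sum runs over all revision times $\tau\in(0,nT]$. It is a sum of $Nm$ independent, identically distributed variables, each with mean at most $K|\delta|\lambda\int\theta$. The clocks have the same law under $P$ and $Q$. By the law of large numbers, $dQ/dP\le e^{K|\delta|N}$ with $Q$-probability tending to one, where $K$ does not depend on $\delta$ or $n$.

So $\liminf e^{K|\delta|N}P(A_n)>0$. For $K|\delta|<c$, this contradicts (8). $\square$

**Proof of Theorem 4.2.** It suffices to show that every limit law is carried by constant paths in $LS$. By Poincaré's recurrence theorem, almost every $x$ under a limit law satisfies $x\in\omega(x)$.

(i) By Theorem 3.1(i), $\mathcal S=PE$, and $PE=LS$ by [6, Theorem 3.1].

(ii) By Theorem 3.3, recurrent paths are constant. Let $e\in PE\setminus LS$. An isolated critical point of $\Pi$ that is a local maximizer is a strict one, and so is Lyapunov stable. Hence there are arbitrarily small $\delta$ with $\Pi(e+\delta)>\Pi(e)$.

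Choose $\gamma>\Pi(e)$ so that $(\Pi(e),\gamma]$ contains no value of $\Pi$ on $PE$, and let $U=\{\mathcal L>\gamma\}$. Let $x\in\mathcal S$ satisfy $\mathcal L(x)\ge\gamma$. By Theorem 3.3, $\mathcal L(\sigma_tx)$ increases to a value of $\Pi$ on $PE$, which must exceed $\gamma$. Monotonicity and compactness give a common time by which $\gamma$ is exceeded. So $U$ is a trap.

We have $e\notin\overline U$. By (5) and Theorem 3.3, $\omega(e^\delta)\subseteq U$. Lemma A.8 therefore excludes $e$.

(iii) By (M2), each strict subequilibrium $a$ defines a trap $U_a=\{x: x\gg a\text{ on }[-L,0]\}$.

Let $d\ge2$, and let $x\in\mathcal S$ be recurrent and nonconstant. Then $x$ does not converge. Take $a$ from Lemma A.4. Since $x_*\ll a$, (M2) gives $x\notin\overline U_a$. On the other hand, $\omega(x^\delta)\subseteq U_a$ for all small $\delta\gg0$. So Lemma A.8 excludes $x$.

If $d=1$, the game is equivalent to a potential game, since only $F_2-F_1$ affects choices. Recurrent paths are then constant by Theorem 3.3.

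It remains to exclude each $e\in PE\setminus LS$. The point $e$ would be Lyapunov stable if there were subequilibria $a\ll e$ and superequilibria $b\gg e$ arbitrarily near it, because the order intervals $[a,b]$ are forward invariant under (P). In particular, $\operatorname{sp}(e)\ge1$.

If $\operatorname{sp}(e)>1$, put $v(c)=e+cq$. If $\operatorname{sp}(e)=1$, use the curve (6). In either case, after reversing the order if necessary, there is a $c_0>0$ such that $v(c)\gg e$ is a strict subequilibrium for $0<c\le c_0$.

Take $\delta=v(c)-e$ and $a=v(c_0)$. By (M1), $e^\delta\ge v(c)$, and by (M3), $(e^\delta)_*\gg a$. Thus $\omega(e^\delta)\subseteq U_a$ for arbitrarily small $\delta$, while $e\notin\overline U_a$. Lemma A.8 excludes $e$. $\square$

**Proof of Proposition 5.1.** Give each population unit mass. Let $\varepsilon_2$ be standard normal. Let $\varepsilon_2-\varepsilon_1$ be independent of it, with a smooth, positive, symmetric density equal to $1$ near $0$. Then $C_1(\pi)=\frac12+\pi_1-\pi_2$ when $\pi_1-\pi_2$ is small.

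Write states as $z=(x_1^1-\frac12)+i(x_1^2-\frac12)$. Let second strategies pay zero, and put
$$F_1^1+iF_1^2=-3\big(\kappa+\beta(|z|^2-\eta)\big)z,\qquad \kappa=\frac{1-68i}{37}.$$
Since $\operatorname{Re}\kappa>0$, the game is stable for small $\beta\in\mathbf C$ and all $\eta\in[0,1]$. Its perturbed equilibrium $e$ is $z=0$.

Here $k=(g_1+g_2+g_3)/3$, where $g_j$ is the $j$-stage Erlang density. Along a complete solution, the complex variables $u_j=g_j*(\Phi(x)-e)$ satisfy $z=(u_1+u_2+u_3)/3$ and solve an autonomous differential equation. Near the origin, it reads
$$\dot u_1=-u_1-\big(\kappa+\beta(|z|^2-\eta)\big)(u_1+u_2+u_3),\qquad \dot u_2=u_1-u_2,\qquad \dot u_3=u_2-u_3 .$$
At $\eta=0$, the eigenvalues at the origin are $w-1$, where $w^3+\kappa(w^2+w+1)=0$.

One root is $w=1+2i$. The others solve $w(w+b)=\kappa/(1+2i)$, where $b=(38+6i)/37$. The right side has modulus less than $1$, while $|w(w+b)|>2$ if $\operatorname{Re}w\ge1$. So $2i$ is a simple eigenvalue, and the other two have negative real parts.

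The derivative $\zeta'$ of the critical eigenvalue with respect to $\kappa$ is nonzero, since $w^2+w+1\ne0$ at $w=1+2i$. Choose a small $\beta$ with $\beta\zeta'$ real and negative. The nonlinearity is purely cubic, so to leading order the equation on the center manifold is
$$\dot\xi=\big(2i+\beta\zeta'(|\xi|^2-\eta)\big)\xi .$$
This is a supercritical Hopf bifurcation [10, Chapter 5]. For small $\eta>0$, there is an asymptotically stable cycle that attracts every point near the origin that is not on the origin's local stable manifold.

The linearization maps $(1,1,1)$ to a nonzero multiple of the cyclic vector $(1,0,0)$. So $(1,1,1)$ is not in the stable subspace. For small $\delta\ne0$, the solution from $(\delta,\delta,\delta)$, which describes $e^\delta$, therefore converges to the cycle.

The paths for which $(u_1,u_2,u_3)(0)$ lies in a small neighborhood of the cycle form a trap whose closure excludes $e$. By Lemma A.8, $e$ is not in the support of any limit law. If $\mu^N$ converged to $\delta_e$, every limit law would be the point mass at $e$. So long run convergence fails. $\square$
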